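# Arithmetic Limits of the Likelihood Ratio Test for Long Pathways in Poisson Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood ratio test for a directed pathway in a Poisson graph is calibrated by a generalized Gamma law when the number $d$ of missing links grows with the sample size $n$. We study how fast $d$ may grow, for graphs with at most $n^2$ nodes. Suppose in-degrees and intercepts are bounded, and the coefficients of present links lie in a compact negative interval. Then the law holds for the oracle statistic when $d=o(\sqrt n)$. This range is sharp, and beyond it validity depends on arithmetic.

Our examples have independent nodes, so that the constrained and oracle statistics coincide. For the common rate $\lambda=1$, the law holds if and only if $d=o(\sqrt n)$. It holds for all $d=o(n)$ if and only if $\lambda$ is irrational and has no exponentially good rational approximations. If $\lambda$ has finite irrationality exponent $\omega$, the critical growth exponent of $d$ lies between $1+\min\{1/40,1/(2\omega)\}$ and $1+1/(2\omega)$, which determines it for $\omega\ge20$. No choice of rates in a compact positive interval reaches $d\asymp n^{3/2}$, while suitable random rates reach this barrier up to an explicit arithmetic factor. A simple randomization of the oracle statistic restores the law throughout the class.

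**Keywords:** Poisson directed acyclic graph, Pathway test, Generalized Gamma limit, Diophantine approximation, Exponential sums.

## 1 Introduction

Directed acyclic graphs (DAGs) with Poisson conditional distributions are a standard model for directional relations among counts. A basic question about such a graph is whether a specified directed pathway is present. The null hypothesis says that at least one of its links is missing, and the missing links are called breakpoints.

Most work on Poisson DAGs concerns identification and structure learning; see Park and Raskutti (2015), Park and Park (2019) and Deng, Lee and Aragam (2026). For Gaussian DAGs, Li, Shen and Pan (2020) introduced a constrained likelihood ratio test of a pathway. With $d$ breakpoints, twice the log-likelihood ratio behaves like the minimum of $d$ independent $\chi^2_1$ variables, and it has a generalized Gamma limit after multiplication by $d^2$. Chen, Liu and Wang (2025) carried the test over to Poisson DAGs. They state the same limit, and a local power theorem, under a growth condition that allows $d$ to be almost $n^{2/3}$.

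The Gamma limit depends on the probability that a single likelihood ratio statistic falls below a level of order $d^{-2}$. For counts, this is a lattice point problem. The connection between chi-square approximation and lattice points goes back to Esseen (1945) and Yarnold (1972). Diophantine conditions govern the accuracy of normal and Edgeworth approximations in Decrouez and Hall (2013), Bobkov (2018) and Dolgopyat and Fernando (2023). Those results bound absolute errors of distribution functions. Here we need the relative error of a probability that can be far smaller than $n^{-1/2}$, in a thin neighbourhood of a quadric surface.

In this work we show that $d=o(\sqrt n)$ is the exact range of the Gamma limit for the oracle statistic over a class of bounded graphs with negative coefficients. The obstruction already appears for independent Poisson nodes. When $\sqrt n\ll d\ll n$ and the common rate is $1/2$, the size of the nominal 5% test tends to $0$ along even $n$ and to about 9.6% along odd $n$. In the same range with rate $1$, the power tends to $0$ against coefficients $-h/\sqrt n$, for every fixed $h$. For independent nodes we then determine which common rates extend the range to $o(n)$, prove that almost every rate extends it past $n$, and show that $n^{3/2}$ is a barrier for all rates in a compact positive interval.

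Section 2 describes the model and the statistic. Section 3 gives the null distributions and the local power. Section 4 gives the randomized test, Section 5 evaluates the limiting sizes, and Section 6 concludes. All proofs are in the Appendix.

## 2 Poisson Directed Acyclic Graph

Let $X_1,\dots,X_p$ follow a DAG with edge set $E^0$, where
$$
X_j\mid \text{parents of } j\ \sim\ \text{Poisson}\Big(\lambda_j\exp\sum_{i:(i,j)\in E^0}\beta_{ij}X_i\Big).
$$
We call $\lambda_j=e^{\beta_{0j}}$ the rate of node $j$. We observe $n$ independent rows $(X_{\nu1},\dots,X_{\nu p})$, $\nu=1,\dots,n$. The intercepts $\beta_{0j}$ are always estimated without constraint.

Let $F$ be a directed pathway such that $E^0\cup F$ is acyclic. Its breakpoints are the links in $F\setminus E^0$, and $d$ is their number. For $(i,j)\in F$, let $l_j$ be the log-likelihood of the Poisson regression of $X_j$ on its parents in $E^0\cup F$. Put
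$$
L_{ij}=2\Big(\sup l_j-\sup_{\beta_{ij}=0}l_j\Big),\qquad T=\min_{(i,j)\in F}L_{ij}. \tag{1}
$$

Since the likelihood factorizes, $T$ is twice the oracle log-likelihood ratio of Chen, Liu and Wang (2025, Section 5). Their constrained ratio $lr$ bounds a truncated $\ell_1$ norm of the coefficients outside $F$ by $\kappa=|E^0\setminus F|$. If $E^0\subseteq F$, this forces those coefficients to vanish, and $T=2lr$ exactly.

Let $\Gamma$ have the generalized Gamma law $P(\Gamma>t^2)=\exp(-t\sqrt{2/\pi})$, $t\ge0$. We say that **the Gamma limit holds** if $d^2T\Rightarrow\Gamma$ under the null model. The test of nominal level $\alpha$ rejects when $d^2T\ge(\pi/2)\log^2\alpha$. We give the test the true value of $d$, so the failures below involve neither model selection nor estimation of $d$.

## 3 Likelihood Ratio Tests for Long Pathways

### 3.1 General graphs

**Assumption 3.1 (Bounded inhibitory graph).** For a constant $M>1$, the graph $E^0\cup F$ is acyclic with in-degrees at most $M$, all rates lie in $[1/M,M]$, and $\beta_{ij}\in[-M,-1/M]$ on $E^0$. Moreover $p\le n^2$ and $d\to\infty$.

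**Theorem 3.1 (Sampling distribution with few breakpoints).** *Under Assumption 3.1, the Gamma limit holds if $d=o(\sqrt n)$.*

The rest of this section concerns the following subclass, in which $T=2lr$.

**Assumption 3.2 (Fully broken pathway).** Assumption 3.1 holds with $p=d+1$, $E^0=\emptyset$ and $F=\{(k,k+1):1\le k\le d\}$.

A *common rate* means that all $\lambda_j$ equal one number $\lambda$, which does not depend on $n$.

### 3.2 Rational rates

Let $A$ and $B$ be the sums of two adjacent columns of the data, and let $S$ be their inner product. The statistic for that link is small when the integer $S$ is close to $AB/n$. If $\lambda=1$, then $AB/n$ is congruent modulo $1$ to $(A-n)(B-n)/n$. This converges in law to the product $W$ of two independent standard normal variables.

The density of $W$ is $f_W(x)=K_0(|x|)/\pi$, where $K_0$ is the modified Bessel function. It decreases in $|x|$, decays exponentially, and satisfies $f_W(x)\sim\pi^{-1}\log(1/|x|)$ at zero. The next theorem shows that a long pathway is sensitive to this density. We write $x_n\ll y_n$ for $x_n/y_n\to0$.

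**Theorem 3.2 (Sampling distribution for a rational rate).** *Let Assumption 3.2 hold with common rate $\lambda=a/q$ in lowest terms. Let $n\to\infty$ in a fixed residue class modulo $q$, and let $\theta$ be the fractional part of $na^2/q$. Thus $\theta=0$ exactly when $q\mid n$.*

*(i) If $d/\sqrt n\to c_0\in(0,\infty)$, then for $t>0$,*
$$
P(d^2T>t^2)\to\exp\Big\{-\frac{c_0}{a\sqrt{2\pi}}\sum_{j\in\mathbb Z}P\big(|aW-\theta-j|\le at/c_0\big)\Big\}.
$$

*(ii) If $\theta\neq0$ and $\sqrt n\ll d\ll n$, then $w^2d^2T\Rightarrow\Gamma$, where*
$$
w=\frac1{\pi a}\sum_{j\in\mathbb Z}K_0\Big(\frac{|j+\theta|}{a}\Big). \tag{2}
$$

*(iii) If $\theta=0$ and $\sqrt n\ll d\le n/\log n$, then $w_n^2d^2T\Rightarrow\Gamma$, where $w_n=\log(d/\sqrt n)/(\pi a)$.*

*(iv) If $\theta=0$ and $d\gg\sqrt n$, then $d^2T\to0$ in probability. If also $d\gg n$, then $P(T=0)\to1$.*

**Corollary 3.1 (Sharpness of Theorem 3.1).** *Under Assumption 3.2 with common rate $a/q$, the Gamma limit holds along the multiples $n$ of $q$ if and only if $d=o(\sqrt n)$ along them.*

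**Remark 3.1.** Take zero intercepts and $d=\lfloor n^{3/5}\rfloor$. The conclusion of Theorem 3.2(iii) of Chen, Liu and Wang (2025) then fails. We read that statement for acyclic $E^0\cup F$, as its proof does. The proof replaces each link statistic by an exact $\chi^2_1$ variable before letting $d$ grow.

In this example their separation assumption is void, because every edge set contains $E^0=\emptyset$. Their two growth assumptions reduce to $d^{3/2}\log d=o(n)$, which holds. Their remaining assumption bounds the eigenvalues of the Gram matrix. It holds with probability tending to one after the columns are centered (Bai and Yin, 1993), and centering the regressors does not change $T$. Without centering, that assumption excludes every model with $p\to\infty$ and means bounded away from zero, since the largest eigenvalue is at least the sum of the squared column means.

### 3.3 Irrational rates

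Write $\|x\|$ for the distance from $x$ to the nearest integer. Define
$$
\xi(\lambda)=\limsup_{q\to\infty}\frac1q\log\frac1{\|q\lambda\|},
$$
with $\xi(\lambda)=\infty$ for rational $\lambda$. Thus $\xi(\lambda)>0$ means that $\lambda$ has exponentially good rational approximations.

**Theorem 3.3 (Characterization of the sublinear range).** *Under Assumption 3.2 with common rate $\lambda$, the following are equivalent.*

*(i) $\xi(\lambda)=0$.*

*(ii) The Gamma limit holds for every sequence $d\to\infty$ with $d=o(n)$.*

*(iii) The Gamma limit holds for $d=\lfloor n^\gamma\rfloor$, for some $\gamma\in(1/2,1)$.*

For irrational $\lambda$, the irrationality exponent $\omega\in[2,\infty]$ is the supremum of the $x$ for which $|\lambda-a/q|\le q^{-x}$ has infinitely many rational solutions. Every value in $[2,\infty]$ occurs, and almost every $\lambda$ has $\omega=2$.

**Theorem 3.4 (More breakpoints than observations).** *Let Assumption 3.2 hold with an irrational common rate of irrationality exponent $\omega$.*

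*(i) If $\omega<\infty$ and $d\le n^\gamma$ with $\gamma<1+\min\{1/40,1/(2\omega)\}$, then the Gamma limit holds.*

*(ii) If $d=\lfloor n^\gamma\rfloor$ with $1+1/(2\omega)<\gamma<2$, then $\limsup_nP(T=0)=1$, so the Gamma limit fails.*

*In particular, the critical exponent equals $1+1/(2\omega)$ when $20\le\omega<\infty$.*

**Remark 3.2.** For real algebraic $\beta_0\ne0$, the number $e^{\beta_0}$ is irrational with finite irrationality exponent (Mahler, 1932). Hence zero is the only algebraic common intercept for which the Gamma limit fails somewhere in the range $d=o(n)$.

### 3.4 Unequal rates

Unequal rates can extend the range further. The threshold then involves the factorization of $n$, through
$$
\bar g(n)=\frac1n\sum_{k=1}^n\gcd(k,n)=\sum_{m\mid n}\frac{\phi(m)}m,
$$
where $\phi$ is Euler's function. We have $1\le\bar g(n)=n^{o(1)}$, and $\bar g(n)<2$ for prime $n$.

**Theorem 3.5 (The barrier $n^{3/2}$).** *Let Assumption 3.2 hold.*

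*(i) For any rates in $[1/M,M]$, possibly depending on $n$, the Gamma limit implies $d=o(n^{3/2})$.*

*(ii) Draw the rates independently from a density $f\in C^2(\mathbb R)$ that is supported in $[1/M,M]$ and positive on a closed interval of length one. Then*
$$
P(d^2T>t^2\mid\lambda_1,\dots,\lambda_p)\to e^{-t\sqrt{2/\pi}}\quad\text{in probability for every }t>0
$$
*if and only if $d\,\bar g(n)=o(n^{3/2})$.*

### 3.5 Power analysis

For fixed $h\ge0$, let $P_h$ be the law obtained by giving every breakpoint the coefficient $-h/\sqrt n$. Let $\tilde\pi_n(h)$ be the rejection probability under $P_h$. Theorem 3.4 of Chen, Liu and Wang (2025) states that $\lim_{h\to\infty}\liminf_n\tilde\pi_n(h)=1$.

**Theorem 3.6 (Local limiting power).** *Let Assumption 3.2 hold with common rate $\lambda$.*

*(i) Suppose that $d=o(\sqrt n)$, or that $\xi(\lambda)=0$ and $d=o(n)$, or that the conditions of Theorem 3.4(i) above hold. Then*
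$$
\tilde\pi_n(h)\to\alpha^{\exp(-h^2\lambda^2/2)}. \tag{3}
$$

*(ii) Suppose that $\lambda=a/q$, that $n$ runs through multiples of $q$, and that $d\gg\sqrt n$. Then $\tilde\pi_n(h)\to0$ for every $h$.*

In the example of Remark 3.1, the iterated limit of the power is therefore $0$.

## 4 A Randomized Test

The arithmetic effects arise because the sufficient statistic of a link is an integer. Adding a uniform variable to such a statistic is a classical device (Stevens, 1950), and it is enough here.

**Algorithm 1.**

1. Draw independent variables $U_{ij}$, $(i,j)\in F$, uniformly on $(-1/2,1/2)$.
2. Compute $\tilde T\in[0,\infty]$ as in (1), with $l_j+U_{ij}\beta_{ij}$ in place of $l_j$.
3. Reject when $d^2\tilde T\ge(\pi/2)\log^2\alpha$.

**Theorem 4.1 (Sampling distribution after randomization).** *Under Assumption 3.1, $d^2\tilde T\Rightarrow\Gamma$ under the null model, with no further restriction on $d$. Under Assumption 3.2 with any common rate, the power of Algorithm 1 has the limit (3).*

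Like $T$, the statistic $\tilde T$ is an oracle statistic unless $E^0\subseteq F$.

## 5 Numerical Examples

In Theorem 3.2(ii) the limiting size is $\alpha^w$. Table 1 evaluates the limits of Section 3. Its entries come from the formulas and are not simulation results.

**Table 1.** Limiting size at nominal level $0.05$ for a fully broken pathway with $\sqrt n\ll d\ll n$.

| Common rate | Sample sizes | $w$ | Likelihood ratio test | Algorithm 1 |
|---|---|---|---|---|
| $1$ | all | diverges | 0 | 0.05 |
| $1/2$ | even | diverges | 0 | 0.05 |
| $1/2$ | odd | 0.783 | 0.096 | 0.05 |
| $1/3$ | not divisible by 3 | 0.827 | 0.084 | 0.05 |
| $3/2$ | odd | 0.927 | 0.062 | 0.05 |
| $\sqrt2$ or $e$ | all | 1 | 0.05 | 0.05 |

The error can thus have either sign. The approach to size zero is slow, since $w_n$ grows logarithmically.

## 6 Conclusion

Over bounded inhibitory Poisson graphs, the Gamma calibration of the oracle pathway statistic is valid for $d=o(\sqrt n)$, and this range cannot be enlarged. For fully broken pathways, validity beyond it depends on rational approximation of the rates and on the factorization of the sample size. Randomization removes this dependence.

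We have not determined the critical exponent for common rates with $\omega<20$. For almost every rate our bounds are $41/40$ and $5/4$. Positive coefficients and the estimation of $d$ are also not treated.

## Appendix

We work under $P_h$ with $h\ge0$ fixed; the null model is $h=0$. The positive constants $c,C$ may change from line to line. A quantity is *negligible* if it is $O(n^{-r})$ for every $r$. Since $p\le n^2$, uniformly negligible errors may be summed over all nodes. We write $e(x)=e^{2\pi ix}$ and $\hat\psi(y)=\int\psi(x)e(-xy)\,dx$.

### Analytical details

#### A single link

Let Assumption 3.1 hold. Fix a topological order of $E^0\cup F$ and a link $(i,j)\in F$. Let $\mathbf z_\nu\in\mathbb Z^m$, $m\le M+1$, be the regressors of node $j$ in row $\nu$, with the constant $1$ first and $X_{\nu i}$ last. Up to a constant,
$$
l_j(\vartheta)=\vartheta^TV-\sum_\nu e^{\vartheta^T\mathbf z_\nu},\qquad V=\sum_\nu X_{\nu j}\mathbf z_\nu .
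$$
Separate the last coordinates by writing $V=(V',S)$ and $\vartheta=(\vartheta',b)$. The true parameter is $\vartheta_*=(\vartheta'_*,b_*)$. Put
$$
H(\vartheta)=\sum_\nu e^{\vartheta^T\mathbf z_\nu}\mathbf z_\nu\mathbf z_\nu^T,\qquad \sigma^2(\vartheta)=1/(H(\vartheta)^{-1})_{mm},\qquad\sigma=\sigma(\vartheta_*).
$$
Let $\mathcal H$ be generated by $V'$ and the columns preceding $j$. Expectations $E_\vartheta$ are conditional on the regressors.

Call the link *regular* if the following $\mathcal H$-measurable conditions hold.

- All regressors are at most $\log n$, and $\sum_\nu|\mathbf z_\nu|^2\le Cn$.
- Each of $\mathbf e_1,\mathbf e_1+\mathbf e_2,\dots,\mathbf e_1+\mathbf e_m$ occurs at least $cn$ times among the $\mathbf z_\nu$, where the $\mathbf e_r$ are the unit vectors.
- $|V'-E_{\vartheta_*}V'|\le n^{2/3}$.

For suitable constants, regularity fails with negligible probability. Indeed, all conditional means are at most $M$, so Poisson tail bounds and Rosenthal's inequality give the first and third conditions. Rosenthal's inequality gives the third condition for the whole vector $V$ as well.

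For the second condition, note that each node is zero with conditional probability at least $e^{-M}$. Given that its parents are zero, it equals one with probability at least $e^{-M}/M$. Each listed pattern is implied by at most $2M$ such requirements, so its probability is bounded below. Hoeffding's inequality finishes the argument.

**Lemma A.1 (Local behaviour of one link).** *At a regular breakpoint, $\sigma\asymp\sqrt n$. Let $\hat S$ be the fitted mean of $S$ under the restriction $b=0$. Then $\hat S$ is $\mathcal H$-measurable, and (i) and (ii) hold uniformly.*

*(i) For every real value of $S$, we have $L_{ij}=(1+o(1))(S-\hat S)^2/\sigma^2$ if $|S-\hat S|\le\sigma$, and $L_{ij}\ge1/2$ otherwise.*

*(ii) For integers $x$ with $|x-\hat S|=o(\sqrt n)$,*
$$
P_h(S=x\mid\mathcal H)=(1+o(1))\frac{\exp(-h^2\sigma^2/(2n))}{\sqrt{2\pi}\,\sigma}.
$$

*(iii) For a link in $F\cap E^0$, the probability that $L_{ij}<1$ is negligible, even if $S$ is changed by at most $1/2$.*

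*Proof.* By regularity, the eigenvalues of $H(\vartheta_*)$ are of order $n$. On any ball $|\vartheta-\vartheta_*|\le Cn^{-1/4}$, we have $H(\vartheta)=(1+o(1))H(\vartheta_*)$ as quadratic forms.

For $|b-b_*|\le n^{-1/4}$, the gradient of $l_j$ in $\vartheta'$ at $(\vartheta'_*,b)$ is $O(n^{3/4})$. By concavity, the maximum with $b$ fixed is attained at a point $\hat\vartheta(b)$ in such a ball. This point does not depend on $S$. Put $\mu(b)=E_{\hat\vartheta(b)}S$, so that $\hat S=\mu(0)$. Differentiating the equation $E_{\hat\vartheta(b)}V'=V'$ gives
$$
\mu'(b)=\sigma^2(\hat\vartheta(b))=(1+o(1))\sigma^2. \tag{A.1}
$$
The profile log-likelihood is concave with derivative $S-\mu(b)$. If $|S-\hat S|\le\sigma$, this derivative vanishes at some $b=O(n^{-1/2})$, and integration gives the first part of (i). The second part follows because $L_{ij}$ is convex in $S$ and vanishes at $\hat S$.

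For (ii) we use the tilting argument of conditional saddlepoint approximation (Skovgaard, 1987). The law of $S$ given $\mathcal H$ does not depend on $\vartheta'$, so we compute it under $\hat\vartheta(b_*)$. Under this parameter, the mean of $V'$ is its observed value, and $V$ has covariance $H=H(\hat\vartheta(b_*))$.

The patterns in the definition of regularity form a basis of $\mathbb Z^m$. Hence the characteristic function of $V$ has modulus at most $e^{-cn|t|^2}$ on $[-\pi,\pi]^m$. Since $\max_\nu|H^{-1/2}\mathbf z_\nu|\to0$, the standardized characteristic function tends to $e^{-|t|^2/2}$. Fourier inversion and dominated convergence give, uniformly in $v\in\mathbb Z^m$,
$$
P(V=v)=\frac{\exp\{-\frac12(v-EV)^TH^{-1}(v-EV)\}+o(1)}{(2\pi)^{m/2}\sqrt{\det H}}.
$$
The corresponding formula holds for $V'$. By (A.1), $\mu(b_*)=\hat S-(1+o(1))h\sigma^2/\sqrt n$. Dividing the two formulas proves (ii).

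For (iii), the full score at $\vartheta_*$ is $O(n^{2/3})$ outside an event of negligible probability. Then $l_j\le l_j(\vartheta_*)-c\sqrt n$ on the sphere $|\vartheta-\vartheta_*|=n^{-1/4}$, and by concavity also outside it. The hyperplane $b=0$ lies outside it because $|b_*|\ge1/M$. ∎

#### Reduction to a product modulo $n$

From now on in this subsection, let Assumption 3.2 hold. For independent $A\sim\text{Poisson}(n\lambda)$ and $B\sim\text{Poisson}(n\mu)$, define
$$
N(\eta;\lambda,\mu)=E\,\#\{x\in\mathbb Z:|x-AB/n|\le\eta\}.
$$
Put $I_k=\lambda_k\lambda_{k+1}$ and $\lambda_k^*=\lambda_k(1-h\lambda_{k-1}/\sqrt n)$, with $\lambda_0=0$. Define
$$
\Lambda(u)=\sum_{k=1}^d\Lambda_k(u),\qquad \Lambda_k(u)=\frac{e^{-h^2I_k/2}}{\sqrt{2\pi nI_k}}\,N\big(u\sqrt{nI_k};\lambda_k^*,\lambda_{k+1}^*\big).
$$
Each $\Lambda_k(u)$ is $O(u+n^{-1/2})$.

We use the following consequence of Stirling's formula. Let $\lambda$ lie in a compact subset of $(0,\infty)$, and let $y=n\lambda+O(\sqrt n)$ and $y'=y+O(\log n)$. Uniformly over integers $x$ with $|x-n\lambda|\le\sqrt n\log n$,
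$$
P(\text{Poisson}(y')=x)=(1+o(1))\frac{e^{-(x-y)^2/(2n\lambda)}}{\sqrt{2\pi n\lambda}}. \tag{A.2}
$$
Both the Poisson and the Gaussian weights give negligible mass to the remaining integers.

**Lemma A.2 (Reduction).** *For $0\le u=u_n\to0$ and fixed $\varepsilon\in(0,1)$, uniformly in the rates,*
$$
e^{-\Lambda((1+\varepsilon)u)}-o(1)\le P_h(T>u^2)\le e^{-\Lambda((1-\varepsilon)u)}+o(1).
$$

*Proof.* Let $\mathcal F_k$ be generated by the first $k$ columns. Call column $k$ *typical* if its entries are at most $\log n$ and its averages of $x$, $x^2$, $\mathbb I(x=0)$ and $\mathbb I(x=1)$ are within $n^{-1/2}\log n$ of their $\text{Poisson}(\lambda_k)$ expectations.

The first column is typical except with negligible probability. The same holds for column $k+1$ given $\mathcal F_k$, when column $k$ is typical. Indeed, the conditional expectations of the four averages are shifted by $O(n^{-1/2})$, and Bernstein's inequality applies after truncation at $\log n$. Moreover, the sum $A_{k+1}$ of column $k+1$ is then conditionally Poisson with mean
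$$
\lambda_{k+1}\sum_\nu e^{-hX_{\nu k}/\sqrt n}=n\lambda^*_{k+1}+O(\log n). \tag{A.3}
$$
If column $k$ is typical and $|A_{k+1}-n\lambda_{k+1}|\le\sqrt n\log n$, then link $k$ is regular, with
$$
\hat S_k=A_kA_{k+1}/n,\qquad\sigma_k^2=(1+o(1))nI_k. \tag{A.4}
$$

Let $\mathcal E_k$ be the event that columns $1,\dots,k$ are typical, that $|A_{k+1}-n\lambda_{k+1}|\le\sqrt n\log n$, and that $|S_k-\hat S_k|\le u\sqrt{nI_k}$. By Lemma A.1(i), it suffices to show, for every sequence $u\to0$, that no $\mathcal E_k$ occurs with probability $e^{-\Lambda(u)}+o(1)$.

Put $\pi_k=P_h(\mathcal E_k\mid\mathcal F_k)$ and $\bar\pi_k=P_h(\mathcal E_k\mid\mathcal F_{k-1})$. Lemma A.1(ii) gives $\pi_k\le C(u+n^{-1/2})$. To compute $\bar\pi_k$, sum Lemma A.1(ii) over the admissible values of $S_k$. Then sum over $A_{k+1}$ and $A_k$, using (A.2) and (A.3). All terms are nonnegative, so the relative errors are preserved. Up to a negligible term,
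$$
\bar\pi_k=(1+o(1))\Lambda_k(u)\,\mathbb I(\text{columns }1,\dots,k-1\text{ are typical}).
$$

We finish with a Poisson approximation in the manner of Freedman (1974). By passing to subsequences, assume $\Lambda(u)\to x\in[0,\infty]$, and first let $x<\infty$. The martingale $\sum_k(\pi_k-\bar\pi_k)$ has variance at most $\sum_kE\pi_k^2=o(1)$. Hence $\sum_k\pi_k\to x$ in probability.

Let $\mathcal E_k'=\mathcal E_k\cap\{\sum_{j\le k}\pi_j\le x+1\}$ and $\pi_k'=P_h(\mathcal E'_k\mid\mathcal F_k)$. With probability tending to one, this truncation changes nothing. Successive conditioning gives
$$
E\prod_k\frac{1-\mathbb I(\mathcal E_k')}{1-\pi_k'}=1.
$$
The product $\prod_k(1-\pi_k')^{-1}$ is bounded and tends to $e^x$ in probability. So no $\mathcal E_k$ occurs with probability tending to $e^{-x}$.

If $x=\infty$, apply this argument to an initial segment of links whose $\Lambda_k(u)$ sum to $y+o(1)$, and let $y\to\infty$. The proof applies to every sequence of rate vectors, which gives uniformity. ∎

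#### The dual sum

Now let all rates equal $\lambda$. In the next two lemmas $\lambda$ may vary with $n$ in a compact subset of $(0,\infty)$, and $0<\eta\le\sqrt n$. Put $\lambda^*=\lambda-h\lambda^2/\sqrt n$ and $N(\eta)=N(\eta;\lambda^*,\lambda^*)$. For $0<u\to0$,
$$
\Lambda(u)=(1+o(1))\sqrt{2/\pi}\;du\;e^{-h^2\lambda^2/2}\,\frac{N(\eta)}{2\eta}+o(1),\qquad\eta=u\lambda\sqrt n. \tag{A.5}
$$
By Lemma A.2, the Gamma limit and (3) follow once $N(\eta)\sim2\eta$ for $\eta=t\lambda\sqrt n/d$ and every $t>0$.

Let $g$ be the normal density with mean $n\lambda^*$ and variance $n\lambda$. For even nonnegative $\psi\in C_c^\infty(\mathbb R)$, Poisson summation in $x$ gives
$$
N_\psi(\eta):=\sum_{A,B,x\in\mathbb Z}g(A)g(B)\,\psi\Big(\frac{AB/n-x}\eta\Big)=\eta\sum_{k\in\mathbb Z}\hat\psi(\eta k)\Phi_k, \tag{A.6}
$$
where $\Phi_k=\sum_{A,B}g(A)g(B)e(kAB/n)$. Here $|\Phi_k|\le\Phi_0=1+o(1)$ and $\Phi_{-k}=\overline{\Phi_k}$. If $\psi_-\le\mathbb I_{[-1,1]}\le\psi_+$, then (A.2) gives, up to negligible terms,
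$$
(1-o(1))N_{\psi_-}(\eta)\le N(\eta)\le(1+o(1))N_{\psi_+}(\eta). \tag{A.7}
$$

Let $Z,Z'$ be independent standard normal variables. A Gaussian integration shows that
$$
\chi(\tau;z,z'):=Ee^{i\tau(Z+z)(Z'+z')}=\frac1{\sqrt{1+\tau^2}}\exp\frac{i\tau zz'-\tau^2(z^2+z'^2)/2}{1+\tau^2}. \tag{A.8}
$$

**Lemma A.3 (Dual sum).** *Put $z(x)=\sqrt{n/\lambda}\,(\lambda^*-x)$. For $k\ge1$,*
$$
\Phi_k=\sum_{r,s\in\mathbb Z}e(-nrs/k)\,\chi\big(2\pi\lambda k;z(r/k),z(s/k)\big). \tag{A.9}
$$
*The term $(r,s)$ has modulus at most $Ck^{-1}v(r/k)v(s/k)$, where $v(x)=e^{-cn(x-\lambda)^2}$.*

*Proof.* Let $X,Y$ be independent with density $g$. By Poisson summation, $\Phi_k=\sum_{r,s}E\,e(kXY/n-sX-rY)$. Now use the identity
$$
\frac{kXY}n-sX-rY=\frac kn\Big(X-\frac{nr}k\Big)\Big(Y-\frac{ns}k\Big)-\frac{nrs}k.
$$
The bound follows from (A.8) and $\lambda^*-\lambda=O(n^{-1/2})$. ∎

Let $J=[\lambda-n^{-1/2}\log n,\lambda+n^{-1/2}\log n]$, and let $Q$ be the least denominator of a rational number in $J\setminus\{\lambda\}$. Let $\Phi_k'$ be the sum (A.9) without the term $r/k=s/k=\lambda$, if there is one. For $\lambda=a/q$ in lowest terms, with $\theta$ as in Theorem 3.2, put
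$$
W_h=(Z-h\lambda^{3/2})(Z'-h\lambda^{3/2}),\qquad G(\eta)=\frac1q\sum_{j\in\mathbb Z}P(|aW_h-\theta-j|\le q\eta).
$$

**Lemma A.4 (Low frequencies).**

*(i) For $1\le K\le n^2$,*
$$
\sum_{1\le k\le K}|\Phi_k'|\le C\Big(1+\frac K{\sqrt n}\Big)\Big(\frac{\log n}Q+\frac K{\sqrt n}\Big).
$$

*(ii) If $\lambda$ is irrational, $Q\gg\log n$ and $\eta\gg n^{-1/2}$, then $N(\eta)\sim2\eta$.*

*(iii) If $\lambda=a/q$ with $q=O(\log n)$, and $\eta\ge cn^{-1/2}$, then for fixed $\varepsilon\in(0,1)$,*
$$
(1-o(1))G((1-\varepsilon)\eta)-r_n\le N(\eta)\le(1+o(1))G((1+\varepsilon)\eta)+r_n,
$$
*where $r_n=o(\eta)+O(n^{-1/2})$.*

*Proof.* We have $\sum_sv(s/k)\le C(1+k/\sqrt n)$. By symmetry in $r$ and $s$, it therefore suffices for (i) to bound
$$
\sum_{k\le K}\frac1k\sum_{r:\,r/k\ne\lambda}v(r/k).
$$
Fractions outside $J$ contribute a negligible amount. A reduced fraction with denominator $m$ appears with total coefficient at most $(1+\log(K/m))/m$. Distinct fractions with denominators in $[Y,2Y)$ are at least $1/(4Y^2)$ apart, so their values of $v$ sum to at most $C(1+Y^2/\sqrt n)$. Summing over $Y=2^jQ\le K$, $j\ge0$, gives
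$$
C\sum_Y\Big(\frac1Y+\frac Y{\sqrt n}\Big)\Big(1+\log\frac KY\Big)\le C\Big(\frac{\log n}Q+\frac K{\sqrt n}\Big).
$$
This proves (i).

For (ii) and (iii), put $K_1=\max(1,1/\eta)=O(\sqrt n)$. Then $|\hat\psi(\eta k)|\le C(1+k/K_1)^{-3}$. Apply (i) on dyadic blocks up to $n^2$, and use $|\Phi'_k|\le3$ beyond. This gives
$$
\eta\sum_{k\ge1}|\hat\psi(\eta k)\Phi_k'|\le C\eta\Big(\frac{\log n}Q+\frac{K_1}{\sqrt n}\Big).
$$
In case (iii), $Q\ge\sqrt n/(q\log n)$. In both cases the bound is therefore $o(\eta)+O(n^{-1/2})$.

In case (ii), only the term $k=0$ of (A.6) remains. Taking $\int\psi_\pm$ close to $2$ in (A.7) proves the claim.

In case (iii), the omitted terms have $k=qm$ and $r=s=am$, and they equal $E\,e(m(aW_h-\theta))$. Together with their conjugates and the term $k=0$, they contribute, up to $o(\eta)$,
$$
\eta\sum_{m\in\mathbb Z}\hat\psi(\eta qm)\,E\,e(m(aW_h-\theta))=\frac1q\sum_{j\in\mathbb Z}E\,\psi\Big(\frac{aW_h-\theta-j}{q\eta}\Big).
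$$
Now use (A.7) with $\psi_-\ge\mathbb I_{[-1+\varepsilon,1-\varepsilon]}$ and $\psi_+\le\mathbb I_{[-1-\varepsilon,1+\varepsilon]}$. ∎

### Technical proofs

**Proof of Theorems 3.1 and 4.1.** By Lemma A.1(iii), the links in $F\cap E^0$ can be ignored. Number the breakpoints along the pathway, with statistics $L_k$ and fields $\mathcal H_k$. Then $L_1,\dots,L_{k-1}$ are $\mathcal H_k$-measurable.

Suppose $d=o(\sqrt n)$. At a regular breakpoint, Lemma A.1(i) shows that $L_k\le t^2/d^2$ exactly when $S_k$ lies in an interval about $\hat S_k$ of length $(2+o(1))t\sigma_k/d$. This length tends to infinity and is $o(\sqrt n)$. Lemma A.1(ii) gives
$$
P_0(L_k\le t^2/d^2\mid\mathcal H_k)=(1+o(1))\sqrt{2/\pi}\;t/d. \tag{A.10}
$$
Irregularity has negligible probability, so successive conditioning yields $P_0(d^2T>t^2)\to e^{-t\sqrt{2/\pi}}$.

Algorithm 1 replaces $S_k$ by $S_k+U_k$. Enlarge $\mathcal H_k$ by the earlier uniform variables. The conditional density of $S_k+U_k$ on $(x-1/2,x+1/2)$ is $P_h(S_k=x\mid\mathcal H_k)$. Hence (A.10) holds for the randomized statistic however short the interval is, and the null limit follows.

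Under $P_h$ with Assumption 3.2 and a common rate, (A.4) and Lemma A.1(ii) multiply the right side of (A.10) by $e^{-h^2\lambda^2/2}$. Taking $t=\sqrt{\pi/2}\log(1/\alpha)$ gives (3). ∎

**Proof of Theorem 3.2 and Corollary 3.1.** We combine Lemma A.2, (A.5) and Lemma A.4(iii), letting $\varepsilon\to0$ after $n\to\infty$. Except in (iii), take $u=t/d$ and $\eta=t\lambda\sqrt n/d$.

(i) Here $\eta\to t\lambda/c_0$, and $G$ is continuous. Thus $\Lambda(t/d)\to c_0G(t\lambda/c_0)/(\lambda\sqrt{2\pi})$. Since $q\lambda=a$, this is the stated exponent.

(ii) Here $\eta\to0$ and $\eta\gg n^{-1/2}$, so $r_n=o(\eta)$. By dominated convergence,
$$
\frac{G(\eta)}{2\eta}\to\frac1a\sum_jf_W\Big(\frac{\theta+j}a\Big)=w.
$$

(iii) As $\eta\to0$, the term $j=0$ gives $G(\eta)/(2\eta)\sim\log(1/\eta)/(\pi a)$, because the other terms contribute $O(1)$. Take $u=t/(dw_n)$. Then $\eta\ge cn^{-1/2}$, so $r_n=O(\eta)$. Also $\log(1/\eta)\sim\log(d/\sqrt n)$. Hence $\Lambda(u)\to t\sqrt{2/\pi}$.

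(iv) We prove this part under $P_h$ for every $h\ge0$. It suffices to treat subsequences with $d=O(n)$ and subsequences with $d\gg n$.

In the first case, $cn^{-1/2}\le\eta\to0$. The two factors of $W_h$ have a joint density bounded below on $[-1,1]^2$. So $P(|W_h|\le\delta)\ge c\delta\log(1/\delta)$ for small $\delta$. It follows that $N(\eta)/\eta\to\infty$, and $\Lambda(t/d)\to\infty$ for every $t>0$.

In the second case, note that $AB/n$ is an integer if $A=na/q$ and $q\mid B$. By (A.2), $N(0)\ge c/\sqrt n$. Hence $\Lambda(0)\ge cd/n\to\infty$, and Lemma A.2 gives $P_h(T=0)\to1$.

For the corollary, sufficiency is Theorem 3.1. If $d\ne o(\sqrt n)$, then (i) or (iv) applies along a subsequence. For $\theta=0$, the absolute value of the exponent in (i), divided by $t$, tends to infinity as $t\to0$. So neither limit is $\Gamma$. ∎

**Proof of Theorem 3.3.** Suppose $\xi(\lambda)=0$. Then $\lambda$ is irrational, $Q\to\infty$, and $\|Q\lambda\|\le Qn^{-1/2}\log n$. Therefore
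$$
\tfrac12\log n-\log\log n\le\log Q+\log(1/\|Q\lambda\|)=o(Q).
$$
If $d=o(n)$, then $\eta=t\lambda\sqrt n/d\gg n^{-1/2}$, and Lemma A.4(ii) gives $N(\eta)\sim2\eta$. Thus (i) implies (ii). Clearly (ii) implies (iii).

Now suppose $\xi(\lambda)>0$, and let $d=\lfloor n^\gamma\rfloor$ with $1/2<\gamma<1$. If $\lambda$ is rational, the Gamma limit fails by Theorem 3.2(iv). Otherwise there are $\delta>0$ and infinitely many reduced fractions with $|\lambda-a/q|\le e^{-\delta q}$. For these, take $n=q\lceil e^{\delta q}/q\rceil$. Then $q\mid n$, $\log n\sim\delta q$ and $n|\lambda-a/q|=O(1)$.

By (A.2), replacing $\lambda$ by $a/q$ changes $N(\eta)$ by a factor $1+o(1)$ and a negligible term. Apply Lemma A.4(iii) to $a/q$, with $h=0$, $\theta=0$ and $\eta\asymp n^{1/2-\gamma}$. Then $r_n=o(\eta)$ and $q\eta\to0$. Since $f_W$ decreases on $(0,\infty)$,
$$
\frac{G(\eta)}{2\eta}\ge\frac1af_W\Big(\frac{q\eta}a\Big)+\frac2a\sum_{j\ge2}f_W\Big(\frac ja\Big)\ge\frac{(\gamma-1/2)\delta}{\pi\lambda}+1-o(1).
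$$
By (A.5) and Lemma A.2, the limit superior of $P(d^2T>t^2)$ along these $n$ is strictly below $e^{-t\sqrt{2/\pi}}$. So (iii) fails. ∎

**Proof of Theorem 3.4(i).** We use van der Corput's third derivative test (Graham and Kolesnik, 1991, Theorem 2.6). If a real $C^3$ function satisfies $|f'''|\asymp\Theta>0$ on an interval of length at most $\ell$, where $\ell\ge1$, then the sum over the integers of that interval satisfies
$$
\Big|\sum_me(f(m))\Big|\le C\big(\ell\,\Theta^{1/6}+\ell^{3/4}+\ell^{1/4}\Theta^{-1/4}\big). \tag{A.11}
$$

*Step 1: reduction to dyadic blocks.* We may assume $\gamma>1$. Choose $\zeta$ with $\gamma-1<\zeta<\min\{1/40,1/(2\omega)\}$. By (A.5)–(A.7), it suffices to show that $\sum_{k\ge1}\hat\psi(\eta k)\Phi_k\to0$ when $\eta\ge cn^{1/2-\gamma}$.

The definition of $\omega$ gives $Q\ge n^{1/(2\omega)-o(1)}$. So the terms with $k\le\sqrt n/\log n$ contribute $o(1)$, by Lemma A.4(i). The terms with $k>n^{1/2+\zeta}$ are negligible, by the rapid decay of $\hat\psi$. There remain $O(\log n)$ blocks $K<k\le2K$, with
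$$
\rho:=K/\sqrt n\in[1/\log n,\,n^\zeta].
$$
Fix a block and insert (A.9). Up to a negligible error, we keep only the triples $(k,r,s)$ with $r/k,s/k\in J$. These are the lattice points of a convex set. In this proof, $\lesssim$ hides constants and fixed powers of $\log n$. In particular $1\lesssim\rho$.

*Step 2: splitting into progressions.* By Dirichlet's theorem there are coprime integers $a,q$ with $q\ge1$ and
$$
R:=\max\{q,\sqrt n\,|q\lambda-a|\}\le n^{1/4}.
$$
Partition the triples into arithmetic progressions with step $(q,a,a)$. The integers
$$
\Delta=qr-ak,\qquad\Delta'=qs-ak
$$
are constant on each progression. They determine it, since $a$ and $q$ are coprime.

We have $|r-k\lambda|,|s-k\lambda|\le2\rho\log n$. Hence $|\Delta|,|\Delta'|\le D:=4R\rho\log n$. Since $\Delta'-\Delta=q(s-r)$, each value of $\Delta$ allows $\lesssim\rho$ values of $\Delta'$, and conversely. So there are $\lesssim D\rho$ progressions.

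One step changes $k$ by $q$ and changes $r-k\lambda$ by $a-q\lambda$. Each progression therefore has length $\lesssim\ell:=K/R$, and $\ell\ge n^{1/4}\rho$.

*Step 3: progressions with $\Delta\Delta'=0$.* Such a progression exists only if $a/q\in J$, and then $q\ge Q$. Its values of $k$ are multiples of $q$. These progressions contain $\lesssim K\rho/q$ triples in total, each with a term of size $O(1/K)$. Their contribution is $\lesssim\rho/Q$.

*Step 4: the other progressions.* Write $k=k_0+qm$. The phase in (A.9) is
$$
-\frac{nrs}k=-\frac n{q^2}\Big(a^2k+a(\Delta+\Delta')+\frac{\Delta\Delta'}k\Big).
$$
Its third derivative in $m$ has exact order $\Theta=qn|\Delta\Delta'|/K^4$.

The amplitude is $\hat\psi(\eta k)\chi(2\pi\lambda k;z(r/k),z(s/k))$. Along a progression, $k$, $r/k=a/q+\Delta/(qk)$ and $s/k$ are monotone, and both values of $z$ are $O(\log n)$. By (A.8), $|\chi|+|\partial_z\chi|+|\partial_{z'}\chi|\lesssim1/K$ and $|\partial_\tau\chi|\lesssim1/K^2$. Also $\hat\psi$ has bounded variation. So the supremum and the total variation of the amplitude are $\lesssim1/K$, and partial summation lets us apply (A.11) with this factor.

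Put $\Theta_0=qnD^2/K^4$, so that $\Theta\le\Theta_0$. The inequality $2|\Delta\Delta'|^{-1/4}\le|\Delta|^{-1/2}+|\Delta'|^{-1/2}$ shows that the sum of $\Theta^{-1/4}$ over the progressions is $\lesssim D\rho\,\Theta_0^{-1/4}$. The total contribution is thus
$$
\lesssim\frac{D\rho\ell}K\Big(\Theta_0^{1/6}+\ell^{-1/4}+(\ell^3\Theta_0)^{-1/4}\Big).
$$
Here $D\rho\ell/K\lesssim\rho^2$. Also $\Theta_0=16qR^2K^{-2}\log^2n$, so $\Theta_0\lesssim n^{-1/4}\rho^{-2}$ and $\ell^3\Theta_0\ge\ell$.

Together with Step 3, the sum over the block is
$$
\lesssim\rho/Q+\rho^{5/3}n^{-1/24}+\rho^{7/4}n^{-1/16}.
$$
Since $\rho\le n^\zeta$, each term is $O(n^{-c})$. Summing over the blocks completes the proof. ∎

**Proof of Theorem 3.4(ii).** Choose a finite $x\in(1,\omega)$ with $\gamma>1+1/(2x)$. There are infinitely many reduced fractions with $|\lambda-a/q|\le q^{-x}$. For each, take $n=q\lceil q^{2x-1}\rceil$. Then $na/q$ is an integer within $O(\sqrt n)$ of $n\lambda$, and $q\asymp n^{1/(2x)}=o(\sqrt n)$. By (A.2),
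$$
N(0)\ge P(A=na/q)\,P(q\mid B)\ge\frac c{q\sqrt n}.
$$
Hence $\Lambda(0)\ge cd/(nq)\to\infty$ along these $n$, and Lemma A.2 gives $P(T=0)\to1$. ∎

**Proof of Theorem 3.5.** (i) With probability tending to one, all columns are typical. By (A.4), each $S_k-\hat S_k$ is then a multiple of $1/n$. By Lemma A.1(i), either $T=0$ or $T\ge cn^{-3}$. If $d\ge c'n^{3/2}$ along a subsequence, then $d^2T$ avoids a fixed interval $(0,c'')$ with probability tending to one. This excludes the limit $\Gamma$.

(ii) As functions of the random rates, the $\Lambda_k(u)$ are nonnegative, 1-dependent and uniformly $o(1)$ when $u\to0$. Therefore
$$
\operatorname{Var}\Lambda(u)=o(E\Lambda(u)). \tag{A.12}
$$
After averaging over its rate, a column sum satisfies $P(A=x)=n^{-1}Ef(Y_x/n)$, where $Y_x$ has the Gamma law with shape $x+1$ and scale one. This equals $(f(x/n)+o(1))/n$ uniformly for $x\le2Mn$, and $P(A>2Mn)$ is negligible. By the assumptions on $f$, every residue of $A$ modulo $n$ has probability between $c/n$ and $C/n$.

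*Necessity.* There are $\sum_{x=1}^n\gcd(x,n)=n\bar g(n)$ pairs of residues with product zero. Hence $E\Lambda(0)\ge c\,d\,\bar g(n)n^{-3/2}$. Suppose this lower bound stays away from zero along a subsequence. By (A.12) and Lemma A.2, the conditional probability of $T=0$ then exceeds a positive constant with probability tending to one. This contradicts the stated limit for small $t$.

*Sufficiency.* By (A.12) and Lemma A.2, it suffices to show that $E\Lambda(t/d)\to t\sqrt{2/\pi}$. Bound $\mathbb I_{[-1,1]}$ above and below by smooth functions $\psi$ as before, and put $K=d/(t\sqrt n)$. By Poisson summation, the corresponding bounds on $E\Lambda(t/d)$ are
$$
\frac t{\sqrt{2\pi}}\sum_{k\in\mathbb Z}\iint f(\lambda)f(\mu)\,\hat\psi\big(k\sqrt{\lambda\mu}/K\big)\,E_\lambda\exp\{n\mu(e(kA/n)-1)\}\,d\mu\,d\lambda,
$$
where $A\sim\text{Poisson}(n\lambda)$ under $E_\lambda$. The term $k=0$ equals $t\int\psi/\sqrt{2\pi}$.

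For $k\ne0$, the function $\mu\mapsto f(\mu)\hat\psi(k\sqrt{\lambda\mu}/K)$ and its first two derivatives are $O((1+|k|/K)^{-2})$. Since $|e(y)-1|\ge4\|y\|$, two integrations by parts bound the integral over $\mu$, for given $A$, by
$$
C(1+|k|/K)^{-2}\min\{1,(n\|kA/n\|)^{-2}\}.
$$
As $A$ runs over the residues modulo $n$, $kA$ runs over the multiples of $\gcd(k,n)$, taking each value $\gcd(k,n)$ times. The average of the minimum over $A$ and $\lambda$ is therefore at most $C\gcd(k,n)/n$.

Using $\gcd(k,n)=\sum_{m\mid k,\,m\mid n}\phi(m)$, the terms with $k\ne0$ total at most
$$
\frac Cn\sum_{m\mid n}\phi(m)\sum_{j\ge1}(1+jm/K)^{-2}\le\frac{CK\bar g(n)}n=O\Big(\frac{d\,\bar g(n)}{n^{3/2}}\Big)=o(1).
$$
Letting $\int\psi\to2$ completes the proof. ∎

**Proof of Theorem 3.6.** Put $\eta=t\lambda\sqrt n/d$. If $d=o(\sqrt n)$, then $\eta\to\infty$ and $N(\eta)=2\eta+O(1)$. In the other two cases of (i), the proofs of Theorems 3.3 and 3.4(i) give $N(\eta)\sim2\eta$ for every fixed $h$. By (A.5) and Lemma A.2,
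$$
P_h(d^2T>t^2)\to\exp\big(-t\sqrt{2/\pi}\,e^{-h^2\lambda^2/2}\big).
$$
The limit is continuous in $t$, and $t=\sqrt{\pi/2}\log(1/\alpha)$ gives (3). Part (ii) follows from Theorem 3.2(iv), which was proved under every $P_h$. ∎
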